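\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\mle}{\hat{\mu}_{\mathrm{ML}}}
\newcommand{\unigr}{\Lambda^\mathrm{ug}}
\newcommand{\ugr}{\overline{\Lambda}^\mathrm{g}}
\newcommand{\lgr}{\underline{\Lambda}^\mathrm{g}}
\newcommand{\br}{\Lambda^\mathrm{b}}

\title{A short proof of the phase transition for parameter estimation
under an Ornstein-Uhlenbeck diffusion on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
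\maketitle

\begin{abstract}
The Ornstein-Uhlenbeck process on a tree is a standard model for a trait
evolving under selection of strength $\alpha$. An\'e, Ho and Roch proved that
the maximum likelihood estimator (MLE) of its mean undergoes a phase transition
when the growth rate of the tree crosses $2\alpha$. Their proof uses flows in
electrical networks, the max-flow min-cut theorem and a comparison between
trees by edge splitting. We give a short proof of the full result that needs
none of these. We cut the tree at an exponentially distributed age and read the
linear equations defining the MLE one leaf at a time. A large variance then
directly exhibits a small cutset. The same argument yields their criterion for
consistency, and the random cut also shortens the proof of their theorem on the
covariance parameters.

\paragraph{Keywords}
Ornstein-Uhlenbeck, phase transition, phylogenetics, branching number, cutset,
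maximum likelihood estimator.
\end{abstract}

\section{Introduction}

Related species have correlated traits, so a sample of $n$ species may carry far
less information than $n$ independent observations. A common model for this
dependence lets the trait follow an Ornstein-Uhlenbeck (OU) process along the
branches of a known phylogeny \cite{Hansen}. The mean $\mu$, the selection
strength $\alpha$ and the stationary variance $\gamma$ must then be estimated
from the values at the leaves.

An\'e, Ho and Roch \cite{AHR} studied this problem on trees whose height $T$
tends to infinity. Their main result is a phase transition for the maximum
likelihood estimator (MLE) of $\mu$. Roughly, its variance is of order $1/n$ if
the tree grows at an exponential rate below $2\alpha$, and of order
$e^{-2\alpha T}$ if the tree grows faster.

\paragraph{Main results}
We give a simpler proof of this phase transition (Theorems~\ref{thm:super}
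and~\ref{thm:sub}). In \cite{AHR} the variance is expressed, through the
Gauss-Markov theorem, as a minimum energy over unit flows. Upper bounds come
from three different trial flows, one of which is supplied by the max-flow
min-cut theorem. Lower bounds come from splitting edges until all or part of
the tree is a star.

Here we use only the weights of the MLE itself, and we never modify the tree.
Every upper bound is an instance of Proposition~\ref{prop:upper}, whose proof
picks one ancestor for each leaf and keeps the topmost ones. Every lower bound
comes from one application of the Cauchy-Schwarz inequality. The threshold
$2\alpha$ appears as the point where the moment generating function of an
exponential variable becomes infinite.

We also prove the other two theorems of \cite{AHR}: the criterion for
consistency (Theorem~\ref{thm:consistency}) and the $\sqrt n$-consistent
estimation of $\alpha$ and $\gamma$ (Theorem~\ref{thm:alpha}). The phase
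transition does not depend on either. All four theorems are stated in
Section~\ref{sec:def} with their original numbers, and the proofs in
Sections~\ref{sec:mu} and~\ref{sec:alpha} are self-contained.

\paragraph{Related work}
Ho and An\'e \cite{HoAne} proved the lower bound $\gamma e^{-2\alpha T}$, in a
sharper form, and showed that $\mu$ cannot be estimated consistently on nested
trees of bounded height. The same threshold occurs for the sample mean on Yule
trees \cite{BS} and for OU branching particle systems \cite{AM}. Conditions
resembling that of Theorem~\ref{thm:consistency} govern the reconstruction of
the root state \cite{FR,HD}. The flow method of \cite{AHR} goes back to Lyons
\cite{Lyons} and to Evans et al.\ \cite{EKPS}; see also \cite[Chapter~3]{LP}.

Our ingredients have precedents as well. Identity \eqref{eq:cut} presents the
correlation matrix as a random partition kernel \cite{DG}. An exponential cut
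of a tree is used in this way by Guha \cite[Section~4]{Guha}, and the resulting
quadratic form is the integral variance formula of \cite[Section~4.1]{AHR}.
Proposition~\ref{prop:lower} is a form of the Nash-Williams inequality
\cite{NW}. Proposition~\ref{prop:upper} is a finite version of the classical
comparison between capacity and Hausdorff content, which for trees is proved in
\cite{Lyons} by max-flow min-cut. Our proof adapts instead the covering
argument of potential theory associated with Cartan's lemma
\cite{Cartan,Landkof}. What we contribute is the observation that this argument
applies directly to the equations defining the MLE, even without knowing that
the weights are nonnegative, and that it gives all the required upper bounds at
once.

\section{Definitions and statements of results}
\label{sec:def}

\subsection{Model}

Let $\tree$ be a finite rooted tree with positive edge lengths and leaves
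$1,\ldots,n$, all at distance $T$ from the root. We regard edges as intervals,
so a \emph{point} of $\tree$ need not be a vertex. A point $y$ is \emph{below}
$x$, and $x$ is an \emph{ancestor} of $y$, if $x$ lies on the path from the
root to $y$, endpoints included. The \emph{age} $T(x)$ is the distance from $x$
to the leaves below it, and $n(x)$ is the number of these leaves. A
\emph{cutset} is a set of points that contains an ancestor of every leaf. For
$0\le s\le T$, the points of age $s$ form a cutset $\pi_s$. Its size is
nonincreasing in $s$, from $|\pi_0|=n$ to $|\pi_T|=1$.

Under the stationary OU model with parameters $\mu\in\mathbb R$ and
$\alpha,\gamma>0$, the vector of leaf values is
\[
Y\sim\mathcal N(\mu\one,\gamma V),\qquad V_{ij}=e^{-\alpha d_{ij}},
\]
where $d_{ij}$ is the distance between leaves $i$ and $j$ and $\one$ is the
all-ones vector. The matrix $V$ is positive definite (see
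Section~\ref{sec:bounds}).

\paragraph{The estimator of the mean}
Put $v=(\one'V^{-1}\one)^{-1}$ and $\theta=vV^{-1}\one$. Given $\tree$ and
$\alpha$, the MLE of $\mu$ is $\mle=\theta'Y$. All we need about its weights is
that
\begin{equation}\label{eq:normal}
\one'\theta=1\qquad\text{and}\qquad V\theta=v\one .
\end{equation}
In particular $\theta'V\theta=v$, so $\mle\sim\mathcal N(\mu,\gamma v)$.

\subsection{Asymptotic setting}

We fix the parameters and consider a sequence of trees $(\tree_k)_k$. An index
$k$ marks quantities attached to $\tree_k$. The following assumption is always
in force.

\begin{assumption}[Unboundedness]
The sequences $n_k$ and $T_k$ are nondecreasing and tend to infinity.
\end{assumption}

An estimator is \emph{consistent} if its error tends to $0$ in probability, and
\emph{$\sqrt{n_k}$-consistent} if its error is $O_p(n_k^{-1/2})$. Being
Gaussian and unbiased, $\mle^{(k)}$ is consistent exactly when $v_k\to0$, and
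$\sqrt{n_k}$-consistent exactly when $n_kv_k$ is bounded.

\begin{definition}[Growth and branching number]
The lower, upper and uniform growth of $(\tree_k)_k$ are
\[
\lgr=\liminf_k\frac{\log n_k}{T_k},\qquad
\ugr=\limsup_k\frac{\log n_k}{T_k},\qquad
\unigr=\lim_{M\to\infty}\ \sup_{k,\,x\in\tree_k}
\frac{\log n_k(x)}{\max\{T_k(x),M\}}.
\]
The branching number is $\br=\sup\{\Lambda\ge0: I_\Lambda>0\}$, where
\[
I_\Lambda=\inf_k\ \inf_{\pi\text{ cutset of }\tree_k}\
\sum_{x\in\pi}e^{-\Lambda(T_k-T_k(x))}.
\]
\end{definition}

\noindent Since $I_\Lambda$ is nonincreasing in $\Lambda$, it is positive for
all $0\le\Lambda<\br$. Taking the leaves as the cutset shows that
$\br\le\lgr\le\ugr$.

\subsection{Statement of results}

\paragraph{Results concerning the mean $\mu$}
Consistency depends only on the number of lineages present at each fixed age.

\begin{thm}[Consistency \cite{AHR}]\label{thm:consistency}
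The sequence $(\mle^{(k)})_k$ is consistent if and only if
$|\pi^k_s|\to\infty$ as $k\to\infty$ for every $s>0$.
\end{thm}

The next two theorems describe the phase transition. In them $\epsilon>0$ is
arbitrary, except that a bound with denominator $\ugr-\epsilon$ or
$\lgr-\epsilon$ is asserted only when that denominator is positive, as is
implicit in \cite{AHR}. The constants $C,C'\in(0,\infty)$ may depend on
$\epsilon$ but not on $k$. If a growth rate $\Lambda$ is infinite, read
$\Lambda-\epsilon$ as any positive number and $1/(\Lambda+\epsilon)$ as $0$.

\begin{thm}[Supercritical regime \cite{AHR}]\label{thm:super}
Suppose that $\ugr>2\alpha$. Then $(\mle^{(k)})_k$ is not
$\sqrt{n_k}$-consistent, and
$\var[\mle^{(k)}]\ge\gamma\, n_k^{-2\alpha/(\ugr-\epsilon)}$ for infinitely
many $k$. Moreover:
\begin{enumerate}
\item If $\br>2\alpha$, then $\var[\mle^{(k)}]=\Theta(e^{-2\alpha T_k})$,
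\[
C'n_k^{-2\alpha/(\lgr-\epsilon)}\le\var[\mle^{(k)}]
\le Cn_k^{-2\alpha/(\ugr+\epsilon)},
\]
and $\var[\mle^{(k)}]\le\gamma\, n_k^{-2\alpha/(\lgr+\epsilon)}$ for infinitely
many $k$.
\item If $\br\le2\alpha$, then
\[
C'n_k^{-2\alpha/(\lgr-\epsilon)}\le\var[\mle^{(k)}]
\le Cn_k^{-(\br-\epsilon)/(\ugr+\epsilon)},
\]
and $\var[\mle^{(k)}]\le\gamma\, n_k^{-(\br-\epsilon)/(\lgr+\epsilon)}$ for
infinitely many $k$.
\end{enumerate}
\end{thm}

\noindent The case $\br=2\alpha$ is absent from the original statement, but it
needs no separate argument.

\begin{thm}[Subcritical regime \cite{AHR}]\label{thm:sub}
Suppose that $\ugr<2\alpha$. Then $\var[\mle^{(k)}]=\Omega(n_k^{-1})$.
Moreover:
\begin{enumerate}
\item If $\br=\ugr>0$, then $\var[\mle^{(k)}]=O(n_k^{-(1-\epsilon)})$.
\item If $\unigr<2\alpha$, then $\var[\mle^{(k)}]=O(n_k^{-1})$.
\end{enumerate}
\end{thm}

\paragraph{Results concerning the parameters $\alpha$ and $\gamma$}
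Here no condition on growth is needed. As in \cite[Section~5.1]{AHR}, internal
vertices are understood to have at least two children.

\begin{assumption}[Linear-sized bands]\label{ass:bands}
There are $\beta>0$ and $0<c_1<c_1'<c_2<c_2'<\infty$ such that, for large $k$
and $j=1,2$, at least $\beta n_k$ internal vertices of $\tree_k$ have age in
$(c_j,c_j')$.
\end{assumption}

\begin{thm}[Estimating $\alpha$ and $\gamma$ \cite{AHR}]\label{thm:alpha}
Under Assumption~\ref{ass:bands}, both $\alpha$ and $\gamma$ have
$\sqrt{n_k}$-consistent estimators that depend only on the tree and the leaf
values.
\end{thm}

\section{Proofs of results for estimating $\mu$}
\label{sec:mu}

We first bound $v$ on a single tree (Section~\ref{sec:bounds}). We then deduce
Theorem~\ref{thm:consistency} (Section~\ref{sec:consistency}) and
Theorems~\ref{thm:super} and~\ref{thm:sub} (Section~\ref{sec:phase}).

\subsection{Bounding the variance of the MLE}
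\label{sec:bounds}

\paragraph{Cutting the tree at a random age}
Let $S$ be the minimum of $T$ and an exponential variable of rate $2\alpha$, so
that $\Prob[S\ge s]=e^{-2\alpha s}$ for $0\le s\le T$. Write $x_i(s)$ for the
ancestor of leaf $i$ of age $s$. Since $x_i(s)=x_j(s)$ exactly when
$s\ge d_{ij}/2$, we have
\begin{equation}\label{eq:cut}
V_{ij}=\Prob[x_i(S)=x_j(S)].
\end{equation}
For $w\in\mathbb R^n$, let $w(x)$ be the sum of $w_j$ over the leaves $j$ below
$x$. By \eqref{eq:cut} and linearity,
\begin{equation}\label{eq:forms}
(Vw)_i=\E\,w(x_i(S))
\qquad\text{and}\qquad
w'Vw=\E\sum_{x\in\pi_S}w(x)^2 .
\end{equation}
With positive probability $S$ is smaller than every edge length, and then the
last sum is $\sum_i w_i^2$. This confirms that $V$ is positive definite.

\begin{prop}[Lower bound]\label{prop:lower}
We have $v\ge\E[1/|\pi_S|]$. In particular, for $0\le s\le T$,
\[
v\ge\frac1n,\qquad v\ge\frac{e^{-2\alpha s}}{|\pi_s|},\qquad
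v\ge e^{-2\alpha T}.
\]
\end{prop}

\begin{proof}
The numbers $\theta(x)$, $x\in\pi_S$, sum to $1$. By \eqref{eq:forms} and
Cauchy-Schwarz,
\[
v=\theta'V\theta=\E\sum_{x\in\pi_S}\theta(x)^2\ge\E\,\frac1{|\pi_S|}.
\]
Now use that $|\pi_S|\le n$, that $|\pi_S|\le|\pi_s|$ when $S\ge s$, and that
$|\pi_T|=1$.
\end{proof}

\begin{prop}[Upper bound]\label{prop:upper}
Let $f:[0,T]\to[0,\infty)$ be bounded and measurable, and let $A>0$. If
$\sum_{x\in\pi}f(T(x))\ge A$ for every cutset $\pi$, then
\[
v\le\frac{\E f(S)}{A}.
\]
\end{prop}

\begin{proof}
Rescale $f$ so that $A=1$, and suppose that $v>\E f(S)$. By \eqref{eq:normal}
and \eqref{eq:forms}, every leaf $i$ satisfies
\[
\E\,\theta(x_i(S))=(V\theta)_i=v>\E f(S).
\]
Hence every leaf has an ancestor $x$ with $\theta(x)>f(T(x))$. Choose one such
ancestor for each leaf, and let $\pi$ be the set of chosen points that are not
strictly below another chosen point. Every leaf is below exactly one point of
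$\pi$, so
\[
1=\sum_{x\in\pi}\theta(x)>\sum_{x\in\pi}f(T(x))\ge1,
\]
a contradiction.
\end{proof}

\noindent For example, $f\equiv1$ gives $v\le1$.

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{sec:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:consistency} (Consistency)]
Let $0<s\le T$. A cutset either contains a point older than $s$, or contains a
point below each point of $\pi_s$ and so has at least $|\pi_s|$ elements. Thus
Proposition~\ref{prop:upper} applies with $A=1$ to the function equal to
$1/|\pi_s|$ on $[0,s]$ and to $1$ on $(s,T]$. Together with
Proposition~\ref{prop:lower}, this gives
\[
\frac{e^{-2\alpha s}}{|\pi^k_s|}\le v_k\le\frac1{|\pi^k_s|}+e^{-2\alpha s}
\qquad\text{whenever }T_k\ge s.
\]
If $v_k\to0$, the left inequality forces $|\pi^k_s|\to\infty$. For the
converse, let $k\to\infty$ and then $s\to\infty$ in the right inequality.
\end{proof}

\subsection{Phase transition on the rate of convergence}
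\label{sec:phase}

We now take $f(s)=e^{\Lambda s}$ with $\Lambda>0$. The transition comes from
the integral
\begin{equation}\label{eq:mgf}
\E\, e^{\Lambda S_k}=1+\Lambda\int_0^{T_k}e^{(\Lambda-2\alpha)s}\,\mathrm ds=
\begin{cases}
O(1)&\text{if }\Lambda<2\alpha,\\
O(e^{(\Lambda-2\alpha)T_k})&\text{if }\Lambda>2\alpha.
\end{cases}
\end{equation}
If $\Lambda<\br$, the definition of $I_\Lambda$ says that
Proposition~\ref{prop:upper} applies with $A=I_\Lambda e^{\Lambda T_k}$.
Therefore
\begin{equation}\label{eq:branching}
v_k=O\big(e^{-\min\{\Lambda,2\alpha\}T_k}\big)
\qquad\text{for }0<\Lambda<\br,\ \Lambda\ne2\alpha.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:super} (Supercritical regime)]
Recall that $\var[\mle^{(k)}]=\gamma v_k$. If $\br>2\alpha$, then
Proposition~\ref{prop:lower} and \eqref{eq:branching} with
$\Lambda\in(2\alpha,\br)$ give $v_k=\Theta(e^{-2\alpha T_k})$. The other claims
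only require converting $T_k$ into $n_k$.

\emph{Lower bounds.} For $\lambda>0$, Proposition~\ref{prop:lower} gives
\[
v_k\ge e^{-2\alpha T_k}\ge n_k^{-2\alpha/\lambda}
\qquad\text{whenever }n_k\ge e^{\lambda T_k}.
\]
The condition holds for infinitely many $k$ if $\lambda=\ugr-\epsilon$. It
holds for all but finitely many $k$ if $\lambda=\lgr-\epsilon$, and $C'$
absorbs the exceptions. Taking $\lambda\in(2\alpha,\ugr)$ shows that $n_kv_k$
is unbounded, so $\sqrt{n_k}$-consistency fails.

\emph{Upper bounds.} Put $r=2\alpha$ in case~1 and $r=\br-\epsilon$ in case~2.
A bound with a nonnegative exponent follows from $v_k\le1$, so we may assume
that $r>0$ and that the growth rate in the denominator is finite. By
\eqref{eq:branching},
\[
v_k\le Ce^{-rT_k}\le Cn_k^{-r/\lambda}
\qquad\text{whenever }n_k\le e^{\lambda T_k}.
\]
The condition holds for all but finitely many $k$ if $\lambda=\ugr+\epsilon$,
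and a larger constant absorbs the exceptions. It holds for infinitely many $k$
if $\lambda=\lgr+\epsilon/2$, and for this $\lambda$ we have
$Cn_k^{-r/\lambda}\le n_k^{-r/(\lgr+\epsilon)}$ once $k$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub} (Subcritical regime)]
Proposition~\ref{prop:lower} gives $v_k\ge1/n_k$.

In case~1, let $0<\Lambda<\br=\ugr<\lambda$. By \eqref{eq:branching},
$v_k=O(e^{-\Lambda T_k})=O(n_k^{-\Lambda/\lambda})$, and $\Lambda/\lambda$ can
be made arbitrarily close to $1$.

In case~2, fix $\Lambda\in(\unigr,2\alpha)$. There is an $M$ such that
$n_k(x)\le e^{\Lambda(T_k(x)+M)}$ for all $k$ and $x$. So every cutset $\pi$ of
$\tree_k$ satisfies
\[
\sum_{x\in\pi}e^{\Lambda T_k(x)}\ge e^{-\Lambda M}\sum_{x\in\pi}n_k(x)
\ge e^{-\Lambda M}n_k .
\]
Proposition~\ref{prop:upper} and \eqref{eq:mgf} now give $v_k=O(1/n_k)$.
\end{proof}

\section{Convergence rate of an estimator for $\alpha$ and $\gamma$}
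\label{sec:alpha}

Following \cite{AHR}, we match the mean squared contrasts in the two bands to
their expectations. That paper first extracts families of independent
contrasts, by a procedure from \cite{HoAne}. Identity \eqref{eq:forms} lets us
skip this step and use differences of consecutive leaves. Describing a tree
through its consecutive leaves is familiar from coalescent point processes
\cite{LS}. We take $k$ large and drop it from the notation.

\subsection{Contrast-based estimator}

\paragraph{Contrasts}
Number the leaves in depth-first order, so that the leaves below any point form
an interval. For $1\le i<n$, put $\mathcal C_i=Y_{i+1}-Y_i$ and
$t_i=d_{i,i+1}/2$. The $\mathcal C_i$ are jointly Gaussian and centered, with
variances $2\gamma(1-e^{-2\alpha t_i})$.

\begin{lemma}[Contrasts: Weak dependence]\label{lem:contrasts}
For all $u\in\mathbb R^{n-1}$,
$\var[\sum_iu_i\mathcal C_i]\le4\gamma\sum_iu_i^2$.
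\end{lemma}

\begin{proof}
Set $u_0=u_n=0$ and $w_i=u_{i-1}-u_i$. Then $\sum_iu_i\mathcal C_i=w'Y$ has
variance $\gamma\,w'Vw$. If the leaves below $x$ are $p,\ldots,q$, then
$w(x)^2=(u_{p-1}-u_q)^2\le2u_{p-1}^2+2u_q^2$. Distinct points of $\pi_s$ give
disjoint intervals, so $\sum_{x\in\pi_s}w(x)^2\le4\sum_iu_i^2$ for every $s$.
Now apply \eqref{eq:forms}.
\end{proof}

\paragraph{The estimator}
For $j=1,2$, let $J_j=\{i:t_i\in(c_j,c_j')\}$. Every internal vertex is the
most recent common ancestor of two consecutive leaves, namely the last below
its first child and the first below its second. Hence $|J_j|\ge\beta n$. For
$a>0$, define
\[
Q_j=\frac1{2|J_j|}\sum_{i\in J_j}\mathcal C_i^2,\qquad
h_j(a)=\frac1{|J_j|}\sum_{i\in J_j}(1-e^{-2at_i}),\qquad
G(a)=\log\frac{h_1(a)}{h_2(a)}.
\]
We show below that $G$ is strictly increasing. Let $\hat\alpha$ solve
$G(\hat\alpha)=\log(Q_1/Q_2)$, with $\hat\alpha=1$ if there is no solution, and
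let $\hat\gamma=Q_1/h_1(\hat\alpha)$.

\subsection{Proof of Theorem~\ref{thm:alpha}}

\begin{proof}[Proof of Theorem~\ref{thm:alpha}]
By Lemma~\ref{lem:contrasts}, the covariance matrix of
$(\mathcal C_i)_{i\in J_j}$ has eigenvalues $\lambda_m\in[0,4\gamma]$.
Diagonalizing it gives
\[
\var[Q_j]=\frac{2\sum_m\lambda_m^2}{4|J_j|^2}\le\frac{8\gamma^2}{\beta n}.
\]
Also $\E Q_j=\gamma h_j(\alpha)\ge\gamma(1-e^{-2\alpha c_1})$. So, by
Chebyshev's inequality,
\begin{equation}\label{eq:Q}
\log Q_j=\log\gamma+\log h_j(\alpha)+O_p(n^{-1/2}).
\end{equation}

Let $\phi_a(t)=2t/(e^{2at}-1)$. Expanding $1/\phi_a(t)$ in powers of $t$ shows
that $\phi_a$ is strictly decreasing on $(0,\infty)$, with values in $(0,1/a)$.
The derivative $(\log h_j)'(a)$ is the average of the numbers $\phi_a(t_i)$,
$i\in J_j$, with weights proportional to $1-e^{-2at_i}$. Therefore
\begin{equation}\label{eq:slopes}
0<(\log h_1)'(a)<1/a
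\qquad\text{and}\qquad
G'(a)\ge\phi_a(c_1')-\phi_a(c_2)>0 .
\end{equation}
The last bound is continuous in $a$ and does not involve the tree. So
$G'\ge\kappa$ on $[\alpha/2,3\alpha/2]$ for some $\kappa>0$ independent of $k$.

By \eqref{eq:Q}, the difference $D=\log(Q_1/Q_2)-G(\alpha)$ is $O_p(n^{-1/2})$.
Thus $|D|\le\kappa\alpha/2$ with probability tending to $1$. On this event, the
intermediate value theorem shows that the equation for $\hat\alpha$ has a
solution, and that $|\hat\alpha-\alpha|\le|D|/\kappa\le\alpha/2$. On the same
event, \eqref{eq:slopes} gives
$|\log h_1(\hat\alpha)-\log h_1(\alpha)|\le2|\hat\alpha-\alpha|/\alpha$. Hence
$\hat\alpha-\alpha=O_p(n^{-1/2})$ and, by \eqref{eq:Q},
$\log\hat\gamma-\log\gamma=O_p(n^{-1/2})$. It follows that
$\hat\gamma-\gamma=O_p(n^{-1/2})$.
\end{proof}

\end{document}
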